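\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}
\newtheorem{lemma}{Lemma}
\newtheorem{Remark}{Remark}[section]
\renewcommand{\Pr}{\mathsf{P}}
\newcommand{\FCP}{\mathrm{FCP}}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bt}{\boldsymbol{\theta}}

\begin{document}

\title{The Exact Price of Frequentist Coverage after\\ Screening with a Gaussian Spike-and-Slab Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spike-and-slab analysis with a cap $t$ on the model size reports $t$ of $p$ effects, each with a credible interval. We determine how long confidence sets for these effects must be, on average under the prior, if their false coverage rate is to be controlled for every fixed vector of effects. The setting is the normal means model with a sparse prior whose Gaussian slab has fixed variance $c$. The cap is undersized: $\log\log p\ll t\ll T$, where $T$ is the expected number of true discoveries without a cap. Sets may be randomized, and length is Lebesgue measure.

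Suppose that $t=(\log p)^{\kappa+o(1)}$ and that only the selected estimates are used. For $0<\kappa<2$ the optimal length is $(\log p)^{(2-\kappa)/4+o(1)}$. For $2m<\kappa<2m+2$, $m\ge1$, it converges to the value of an extremal problem for nonnegative polynomials of degree $2m$. These values exceed the length of the credible interval and tend to it, so there are infinitely many phase transitions. If all $p$ estimates may be used, the same law holds with $T$ in place of $t$ when $c>1$, while there is no asymptotic loss when $c\le1$. The optimal lengths are attained by procedures that do not know the prior and are valid in finite samples. The results for all $p$ estimates extend, in asymptotic form, to the capped posterior mode in regression with independent Gaussian covariates and $o(\sqrt n)$ expected nonzero coefficients. There $p$ may be any fixed power of $n$ if $c$ is large enough.
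\end{abstract}

\section{Introduction}

Consider the linear model
\begin{equation}\label{model}
\bY=\bX\bb+\boldsymbol{\epsilon},\qquad \boldsymbol{\epsilon}\sim N(\mathbf 0,\bI_n),
\end{equation}
with $n$ observations, $p$ covariates and a sparse coefficient vector. A screening procedure picks a small number $t$ of coefficients, and its user wants a confidence set for each of them. The estimates that were picked are large partly by chance. A Bayesian analysis needs no separate correction for this, because the posterior already conditions on the data \cite{D94,E11}. Its guarantee, however, is an average over the prior. Our goal is to find the exact cost of a guarantee that holds for each fixed $\bb$.

The usual frequentist criterion is the false coverage rate (FCR) of Benjamini and Yekutieli \cite{BY05}, the expected fraction of reported sets that miss their targets. Their intervals have length about $2\sqrt{2\log(p/t)}$ standard errors when $t\ll p$. Intervals that are valid conditionally on selection were developed in \cite{WFB13}. Following an idea of Pratt \cite{P63}, \cite{WPS22} minimized the prior expected length under this conditional constraint. Inference on a single winner is studied in \cite{ZF24,HT25}.

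Bayesian intervals are much shorter. Those of \cite{QH07,ZH12} control errors averaged over priors in a parametric family. Armstrong, Koles\'ar and Plagborg-M{\o}ller \cite{AKP22} made empirical Bayes intervals robust by guarding against all effect distributions with a few given moments. Nonparametric empirical Bayes inference is studied in \cite{IW22}, and nonparametric intervals and coverage sets for the effects in \cite{X26,KS26,HZ26}. To our knowledge, none of this work identifies the shortest length compatible with frequentist FCR control when the selected fraction $t/p$ vanishes.

Our starting point is the screening method of Shang and Li \cite{SL13}, which is meant to deliver selection, estimation and inference from one posterior. It combines a Gaussian spike-and-slab prior with a cap on the model size. They prove, under conditions on the design, the signal and the prior, that an undersized cap still yields a model nested in the true one. They then attach credible intervals to the selected coefficients and bound the Bayes FCR. This leaves open what an undersized cap does to frequentist coverage, and how much longer the intervals must be to restore it.

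We answer this question for effects on the scale of their standard errors, where selection matters. Call a procedure \emph{honest} if its FCR is at most $\alpha$ for every vector of effects. Under Assumption \ref{A} below, we compute the least prior expected length of honest, possibly randomized, confidence sets. It is a step function of $\log t/\log\log p$. For instance, take $\alpha=0.05$ and suppose that, as in \cite{SL13}, the sets are computed from the selected estimates. In units of the posterior standard deviation, the optimal length behaves as follows.
\begin{center}
\begin{tabular}{c|ccccc}\hline
$\kappa=\lim\log t/\log\log p$ & $(0,2)$ & $(2,4)$ & $(4,6)$ & $\cdots$ & $\infty$\\ \hline
optimal length & $(\log p)^{(2-\kappa)/4+o(1)}$ & $5.96$ & at most $4.46$ & $\cdots$ & $3.92$\\ \hline
\end{tabular}
\end{center}
The last entry is the length of the credible interval, and no finite $\kappa$ reaches it. Thus slightly more than $\log^2p$ discoveries remove the diverging factor in the Benjamini--Yekutieli length, but no fixed power of $\log p$ makes honesty free. We also determine when the unselected estimates help. They remove the whole loss if the slab variance is at most the noise variance. Otherwise they only replace $t$ by the number of discoverable effects.

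Several tools come from earlier work. The duality between moment constraints and polynomial inequalities is classical \cite{KS66}, and its use for empirical Bayes intervals is due to \cite{AKP22}. There the analyst chooses the number of moments, whereas here it is forced by a lower bound that applies to all procedures. Our randomized sets use the randomized Markov inequality of \cite{RM23}. Our moment estimators are related to Tweedie's formula \cite{E11}, and our lower bounds use moment matching as in \cite{LNS99,CL11}.

Section \ref{sec:model} describes the model, and Section \ref{sec:main} states the results. Section \ref{sec:proc} constructs the optimal procedure. The proofs are in the appendix.

\section{A spike-and-slab model with a cap on the model size}\label{sec:model}

We begin with an orthogonal design, $\bX^T\bX=n\bI_p$, and return to $p\gg n$ in Section \ref{sec:reg}. With $\bt=\sqrt n\,\bb$ and $\bZ=\bX^T\bY/\sqrt n$, model (\ref{model}) reduces to
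\begin{equation}\label{seq}
\bZ\sim N(\bt,\bI_p).
\end{equation}
Under the prior, the $\theta_j$ are independent with law
\begin{equation}\label{prior}
G=(1-w)\delta_0+wN(0,c).
\end{equation}
We write $\Pr_{\bt},E_{\bt}$ when $\bt$ is fixed and $\Pr_G,E_G$ when it is drawn from the prior. Put
\[
L=\log p,\qquad s=pw,\qquad v=c/(1+c).
\]
Let $\phi_v$ be the $N(0,v)$ density, $\phi=\phi_1$, $\bar\Phi$ the standard normal upper tail function, $z_\alpha=\bar\Phi^{-1}(\alpha)$, and $\xi$ a standard normal variable. The estimates of zero and nonzero effects have intensities
\[
f_0(z)=(p-s)\phi(z),\qquad f_1(z)=s\phi_{1+c}(z),\qquad f=f_0+f_1 .
\]
For $w<1/2$, let $\tau>0$ solve $f_0(\tau)=f_1(\tau)$, and define
\[
N(z)=2\int_z^\infty f_1(y)\,dy,\qquad T=N(\tau).
\]

Following \cite{SL13}, restrict the prior to models $\gamma\subset\{1,\ldots,p\}$ with $|\gamma|\le t$, and let $\widehat\gamma$ be the posterior mode. In (\ref{seq}), the log posterior odds of $\gamma$ against the empty model equal $(v/2)\sum_{j\in\gamma}(Z_j^2-\tau^2)$. Hence $T$ is the expected number of true discoveries without a cap. When $t\to\infty$ and $t=o(T)$, the mode $\widehat\gamma$ equals
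\[
S_t=\{\text{indices of the $t$ largest }|Z_j|\}
\]
with $\Pr_G$-probability tending to one. The credible intervals of \cite{SL13} are $vZ_j\pm\sqrt v\,z_{\alpha/2}$. They are not honest. At $\bt=\mathbf 0$, for example, their FCR on $S_t$ tends to one whenever $t=o(p)$.

A procedure attaches a Borel set $C_j$ to each index in a selected set $S$. It may use auxiliary randomization. Define
\[
\FCP=\frac{\#\{j\in S:\theta_j\notin C_j\}}{\max(|S|,1)},\qquad
\Len=\frac{\sum_{j\in S}|C_j|}{\max(|S|,1)},
\]
where $|C_j|$ is Lebesgue measure, averaged over the auxiliary randomization. The procedure is honest if $E_{\bt}\FCP\le\alpha$ for all $\bt\in\mathbb R^p$. For $S=S_t$, let
\[
\mathcal L^{\rm all}_p=\inf\{E_G\Len:\ \text{the procedure is honest}\}.
\]
Let $\mathcal L^{\rm sel}_p$ be the same infimum over procedures that use the data only through $(j,Z_j)_{j\in S_t}$. The procedures in both infima may depend on $w$ and $c$.

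\section{Main results}\label{sec:main}

\begin{Assumption}\label{A}
The numbers $\alpha\in(0,1)$, $c>0$ and $\varepsilon_0>0$ are fixed. As $p\to\infty$,
\[
s\le p^{1-\varepsilon_0},\qquad t/\log\log p\to\infty,\qquad t/T\to0 .
\]
\end{Assumption}

The answer involves the constants $\ell_\infty=2z_{\alpha/2}$ and, for $m\ge1$,
\begin{equation}\label{ell}
\ell_m=\inf\Big\{\int_{\mathbb R}(1-P(x))_+\,dx:\ P\ge0\text{ is a polynomial},\ \deg P\le 2m,\ EP(\xi)\le\alpha\Big\}.
\end{equation}

\begin{Proposition}\label{prop}
The infimum in (\ref{ell}) is attained. The sequence $\ell_m$ is nonincreasing, $\ell_m>\ell_\infty$ for every $m$, and $\ell_m\to\ell_\infty$. In particular, $\ell_{m+1}<\ell_m$ for infinitely many $m$. If $\alpha\le1/3$, then $\ell_1=4/(3\sqrt\alpha)$.
\end{Proposition}

The choice $P(x)=\alpha x^4/3$ gives $\ell_2\le\frac85(3/\alpha)^{1/4}$, which is the bound in the table of the introduction.

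\subsection{When only the selected estimates are used}

\begin{Theorem}\label{thm:sel}
Suppose Assumption \ref{A} holds and $\log t/\log\log p\to\kappa$. Then
\begin{equation}\label{stair}
\mathcal L^{\rm sel}_p=\begin{cases}
(\log p)^{(2-\kappa)/4+o(1)},&0<\kappa<2,\\[2pt]
\sqrt v\,\ell_m+o(1),&2m<\kappa<2m+2,\quad m=1,2,\ldots,\\[2pt]
\sqrt v\,\ell_\infty+o(1),&\kappa=\infty .
\end{cases}
\end{equation}
\end{Theorem}

\begin{Remark}\rm
Here is the reason for the steps. Most selected estimates lie within $O(L^{-1/2})$ of the selection threshold. In so narrow a window, the $k$th posterior moment of the effects changes the density of the estimates by a relative amount of order $L^{-k/2}$. It can therefore be checked from $t$ estimates only when $t\gg L^k$. An honest procedure must guard against every posterior with the moments that it can check. By duality, this means bounding the probability of noncoverage by a nonnegative polynomial. Such a polynomial has even degree, so transitions occur only at even $\kappa$.
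\end{Remark}

\subsection{When all estimates are used}

Estimates below the threshold also carry information on the posterior moments. Below $\tau$, however, they are outnumbered by estimates of zero effects. The slab variance decides whether the information survives.

\begin{Theorem}\label{thm:all}
Suppose Assumption \ref{A} holds.
\begin{enumerate}[(i).]
\item If $c>1$ and $\log T/\log\log p\to\kappa$, then (\ref{stair}) holds with $\mathcal L_p^{\rm all}$ in place of $\mathcal L_p^{\rm sel}$.
\item If $c\le1$, then $\mathcal L^{\rm all}_p\to\sqrt v\,\ell_\infty$.
\end{enumerate}
\end{Theorem}

\begin{Remark}\label{rem:T}\rm
In Theorem \ref{thm:all} the answer does not depend on the cap, within the range of Assumption \ref{A}. Since $T\asymp s(s/p)^{1/c}L^{-1/2}$, every finite $\kappa>0$ occurs when $s$ is $p^{1/(1+c)}$ times a suitable power of $L$. The borderline marginal variance $1+c=2$ is familiar from the detection of sparse mixtures \cite{CJJ11}.
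\end{Remark}

\subsection{Adaptation and finite-sample validity}

Section \ref{sec:proc} defines a procedure for an arbitrary selection rule. It also defines a restricted version for $S=S_t$, which uses only the selected estimates. Neither version uses $w$, $c$ or $\kappa$.

\begin{Theorem}\label{thm:proc}
Let $p\ge3$ and $\delta=\alpha/L$.
\begin{enumerate}[(i).]
\item For every $\bt\in\mathbb R^p$ there is an event of $\Pr_{\bt}$-probability at least $1-\delta$ on which the procedure has $\FCP\le\alpha-\delta$ for every choice of $S$. The same bound holds for the restricted version. In particular, both are honest.
\item For $S=S_t$, the expected length $E_G\Len$ of the procedure has the asymptotic behavior stated in Theorem \ref{thm:all}, under the conditions of that theorem. The same is true of the restricted version and Theorem \ref{thm:sel}.
\end{enumerate}
\end{Theorem}

\subsection{Extension to regression with $p\gg n$}\label{sec:reg}

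Now let $\bX$ in (\ref{model}) have independent $N(0,1)$ entries, independent of $\boldsymbol\epsilon$. Give $\bt=\sqrt n\,\bb$ the prior (\ref{prior}), and let $S=\widehat\gamma$ be the capped posterior mode in this regression. The sets, $\FCP$ and $\Len$ now refer to the $\beta_j$.

Fix $M>0$. A procedure based on $(\bX,\bY)$ is \emph{asymptotically honest} if
\[
\limsup_{n\to\infty}\ \sup_{\|\bb\|\le M}E_{\bb}\FCP\le\alpha .
\]
The expectation includes the design, and the supremum includes vectors that are not sparse. The procedure \emph{attains} a sequence $l_n$ if $\Pr_G(\sqrt n\,\Len\le l_n)\to1$.

\begin{Theorem}\label{thm:reg}
Suppose the conditions of Theorem \ref{thm:all} hold and $s=o(\sqrt n)$. Apply the procedure of Section \ref{sec:proc} to $\bZ=\bX^T\bY/\|\bY\|$ and $S=\widehat\gamma$, and multiply the resulting sets by $\|\bY\|/n$. This procedure is asymptotically honest, and the following hold.
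\begin{enumerate}[(i).]
\item In the cases where Theorem \ref{thm:all} gives a finite limit $\ell$, it attains every constant larger than $\ell$. No asymptotically honest procedure attains a constant smaller than $\ell$.
\item If $c>1$ and $0<\kappa<2$, it attains $L^\rho$ for every $\rho>(2-\kappa)/4$. No asymptotically honest procedure does so for $\rho<(2-\kappa)/4$.
\end{enumerate}
\end{Theorem}

By Remark \ref{rem:T}, every step of (\ref{stair}) occurs with $p\asymp n^A$, for any fixed $A>1$, provided $c>2A-1$.

\section{Construction of the confidence sets}\label{sec:proc}

The procedure searches a short list of candidate sets. It accepts a candidate only if the data give a lower confidence bound showing that enough effects are covered.

Fix a smooth probability density $k_0$ supported in $[0,1]$. Also fix an enumeration of the nonconstant nonnegative polynomials with rational coefficients. A \emph{candidate} consists of one of the first $\lceil L\rceil$ polynomials $P$ and six numbers $r,\lambda,a,b,h,\Delta$ from the grid $\{i/L^2:1\le i\le L^3\}$. Given a candidate, define
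\[
\psi(\vartheta)=\Big\{1-P\Big(\frac{\vartheta-b}{h}\Big)\Big\}_+,\qquad
Q(x)=\Big\{1-P\Big(\frac xh\Big)\Big\}\Big(1+\frac xb\Big)^2,\qquad
k(z)=\frac1\Delta k_0\Big(\frac{z-a}\Delta\Big),
\]
and, with $\partial=d/dz$,
\[
H(z)=r\,\bar\Phi(\lambda-b)\,\frac{[Q(-\partial)k](z)}{\phi(z-b)} .
\]
The function $H$ is supported in the window $[a,a+\Delta]\subset(0,\infty)$. The sets proposed by the candidate are
\begin{equation}\label{sets}
C_j=\{\vartheta:\psi(\sgn(Z_j)\vartheta)>U_j\},
\end{equation}
where the $U_j$ are independent uniform variables on $[0,1]$. Each $C_j$ is a finite union of intervals, with mean length $\int\psi$.

Write $x=\vartheta-b$ and $R(z,x)=\phi(z-\vartheta)/\phi(z-b)=\exp\{(z-b)x-x^2/2\}$. Since $\partial R=xR$, integration by parts gives
\begin{equation}\label{ibp}
\int H(z)\phi(z-\vartheta)\,dz=r\,\bar\Phi(\lambda-b)\,Q(x)\int k(z)R(z,x)\,dz .
\end{equation}
The factor $(1+x/b)^2$ makes this vanish at $\vartheta=0$. We call the candidate a \emph{certificate} if it satisfies the deterministic condition
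\begin{equation}\label{cert}
\int H(z)\phi(z-\vartheta)\,dz\le\psi(\vartheta)\,\bar\Phi(\lambda-\vartheta)\qquad\text{for all }\vartheta\in\mathbb R .
\end{equation}
Let $\mathcal F$ be the family of pairs consisting of a certificate and a number $\eta\in\{2^{-i}:1\le i\le2L\}$ with $\eta\|H\|_\infty\le1/2$. Put $\Lambda=\log\{4(1+|\mathcal F|)/\delta\}$. Since $|\mathcal F|=O(L^{20})$, we have $\Lambda\asymp\log L$. The procedure is as follows.

\begin{enumerate}[(i).]
\item For each pair in $\mathcal F$, compute $V=\sum_{j=1}^p\{H(|Z_j|)-\eta H(|Z_j|)^2\}$.
\item Say that the pair \emph{passes} if
\begin{equation}\label{pass}
(1-\eta)V-2\Lambda/\eta-\#\{j\notin S:|Z_j|>\lambda\}\ \ge\ (1-\alpha+\delta)|S| .
\end{equation}
\item Among the sets (\ref{sets}) of the passing pairs and the Bonferroni intervals $Z_j\pm z_{\delta/(4p)}$, report the option with the smallest mean length.
\end{enumerate}
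The restricted version has $S=S_t$ and considers only pairs with $a\ge\lambda\ge\min_{j\in S_t}|Z_j|$. For these pairs the count in (\ref{pass}) is zero, and $V$ involves only selected estimates.

\section{Conclusions}

Under Assumption \ref{A}, the price of honesty is set by the number of posterior moments that the data can check. For sets computed from the selected model, this number is governed by the cap. For sets computed from all the data it is not, which complements the insensitivity to the cap that \cite{SL13} found for selection.

Some cases are not covered. We do not determine the behavior inside the transitions at even integers $\kappa$. The lower bounds apply in particular to nonrandomized intervals, but the exact constants for that smaller class may be larger. The slab variance is fixed on the scale of the standard error, unlike in the consistency theory of \cite{SL13}. As a result, Theorem \ref{thm:reg} allows polynomial but not exponential growth of $p$. Finally, the procedure is designed to attain the limits and has not been tuned for moderate $p$.

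\section*{APPENDIX: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on all quantities that are held fixed. We first collect some consequences of Assumption \ref{A}. Direct calculation gives
\begin{equation}\label{basic}
s\phi_c(\vartheta)\phi(z-\vartheta)=f_1(z)\phi_v(\vartheta-vz),\qquad
\frac{f_0(z)}{f_1(z)}=e^{-v(z^2-\tau^2)/2},\qquad
\tau^2=\frac2v\log\frac{(p-s)\sqrt{1+c}}{s}.
\end{equation}
Since $T\le s\le p^{1-\varepsilon_0}$ and $T\to\infty$, we have $\tau^2\asymp L$. Mills' ratio, and integration of $(\log N)'=-2f_1/N$, give
\begin{equation}\label{mills}
N(z)\sim\frac{2f_1(z)}{(1-v)z},\qquad \log\frac{N(z)}{N(z')}\sim\frac{1-v}2(z'^2-z^2),
\end{equation}
uniformly for $\tau/2\le z<z'$.

For fixed $r>0$, define $\lambda_r$ by $N(\lambda_r)=rt$. By (\ref{mills}), $\lambda_r\asymp\sqrt L$ and $\lambda_r^2-\tau^2\to\infty$. Hence $f_0/f_1\to0$ uniformly on $[\lambda_r,\infty)$, and under $\Pr_G$,
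\begin{equation}\label{count}
\#\{j:|Z_j|>\lambda_r\}\ \text{is binomial with mean }(1+o(1))rt .
\end{equation}
This remains true if $\lambda_r$ is changed by $O(L^{-2})$. In particular, with probability tending to one, $|Z_j|>\lambda_2$ for all $j\in S_t$.

\subsection*{Proof of Proposition \ref{prop}}

The feasible polynomials form a closed set that is bounded in the norm $E|P(\xi)|$, so the set is compact. By Fatou's lemma the infimum is attained. It is finite because $\alpha x^2$ is feasible. Monotonicity in $m$ is clear.

Let $P$ be a minimizer, $\psi=(1-P)_+$ and $z=z_{\alpha/2}$. The function $\{\psi(x)-1_{[-z,z]}(x)\}\{\phi(z)-\phi(x)\}$ is nonnegative. It is not almost everywhere zero, because $\psi$ is continuous. Integrating it gives
\[
\phi(z)(\ell_m-2z)>E\psi(\xi)-(1-\alpha)\ge0 .
\]

Next fix $z'>z$. Choose a continuous $g:\mathbb R\to[0,1]$ with $g(x)=1$ for $|x|\ge z'$ and $Eg(\xi)<\alpha$. For $B>z'$, the Weierstrass theorem gives a trigonometric polynomial $W$ of period $2B$ with $g\le W\le g+1/B$ on $[-B,B]$. Then $W\le g+1/B$ and $W+x^2/B^2\ge g$ on the whole line. Fix $B$ so large that $EW(\xi)+B^{-2}<\alpha$, and choose $K$ with $\|W^{(j)}\|_\infty\le K^{j+1}$ for all $j$. Let $P$ be the Taylor polynomial of $W$ of degree $2m-1$ at zero, plus $K^{2m+1}x^{2m}/(2m)!+x^2/B^2$. Then $P\ge g$, and
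\[
EP(\xi)\le EW(\xi)+B^{-2}+2K^{2m+1}/(2^mm!)\le\alpha
\]
for large $m$. Thus $\ell_m\le2z'$ for large $m$, which proves $\ell_m\to\ell_\infty$.

A nonconstant feasible quadratic has the form $a(x-x_0)^2+b$ with $a>0$, $b\ge0$ and $a+b\le\alpha$. Its value in (\ref{ell}) is $\frac43(1-b)^{3/2}a^{-1/2}$. If $\alpha\le1/3$, then $(1-b)^3\ge1-3b\ge1-b/\alpha\ge a/\alpha$. The value is therefore at least $4/(3\sqrt\alpha)$, with equality for $\alpha x^2$.

\subsection*{Proof of Theorem \ref{thm:proc} (i)}

Fix $\bt$ and a pair in $\mathcal F$. With the sets (\ref{sets}), let $I_j=1\{|Z_j|>\lambda,\ \theta_j\in C_j\}$, $W=\sum_jI_j$ and $\mu=E_{\bt}W$. The $I_j$ are independent. Since $H(|z|)=H(z)+H(-z)$, condition (\ref{cert}) gives
\[
E_{\bt}I_j=\psi(\theta_j)\bar\Phi(\lambda-\theta_j)+\psi(-\theta_j)\bar\Phi(\lambda+\theta_j)\ge E_{\bt}H(|Z_j|).
\]
We have $e^{y-y^2}\le1+y$ for $|y|\le1/2$, and $1-e^{-\eta}\ge\eta(1-\eta)$. Hence
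\[
E_{\bt}e^{\eta V}\le e^{\eta\mu},\qquad E_{\bt}e^{-\eta W}\le e^{-\eta(1-\eta)\mu}.
\]
By Markov's inequality, with probability at least $1-2e^{-\Lambda}$, both $V\le\mu+\Lambda/\eta$ and $W\ge(1-\eta)\mu-\Lambda/\eta$. In that case $W\ge(1-\eta)V-2\Lambda/\eta$.

With probability at least $1-\delta$, this holds for all pairs in $\mathcal F$, and all $p$ Bonferroni intervals cover their targets. This event does not involve $S$. On it, (\ref{pass}) shows that any passing pair covers at least $(1-\alpha+\delta)|S|$ of the selected effects. Thus $\FCP\le\alpha-\delta$ on the event, and $E_{\bt}\FCP\le\alpha$.

\subsection*{Proof of Theorems \ref{thm:sel}, \ref{thm:all} and \ref{thm:proc} (ii): upper bounds}

\begin{lemma}\label{lem:pass}
Let Assumption \ref{A} hold. Fix $r_0\in(0,1)$ and an enumerated polynomial $P$ of degree at most $2m$. Consider candidates with $r\to r_0$, $\lambda=\lambda_{r_0}+O(L^{-2})$, $b=v\lambda+O(L^{-2})$, $h\to h_0\in(0,\infty]$ and $\Delta\gtrsim L^{-1/2}$. Suppose that
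\begin{enumerate}[(i).]
\item $h(|a-\lambda|+\Delta)\to0$;
\item $\zeta:=(h\Delta)^{-4m}\Delta^{-1}\sup_{[a,a+\Delta]}f/f_1^2=o(1/\log L)$;
\item $r_0^2\{1-EP(\sqrt v\,\xi/h_0)\}>1-\alpha$.
\end{enumerate}
Then for large $p$ the candidate, together with a suitable $\eta$, belongs to $\mathcal F$. Moreover, there is a constant $\varepsilon_1>0$ such that, with $\Pr_G$-probability $1-o(1/L)$,
\[
\#\{j:|Z_j|>\lambda\}<t\qquad\text{and}\qquad(1-\eta)V-2\Lambda/\eta\ge(1-\alpha+\varepsilon_1)t .
\]
\end{lemma}

\noindent\textit{Proof.} \textbf{Step I: the certificate condition.} By (\ref{ibp}), the left side of (\ref{cert}) is nonpositive when $P(x/h)\ge1$. We may therefore assume $P(x/h)<1$, so that $|x|=O(h)$.

Let $W$ be a $N(b,1)$ variable conditioned to exceed $\lambda$. Then $\lambda\le EW\le\lambda+1/(\lambda-b)$, and Jensen's inequality gives
\[
\bar\Phi(\lambda-\vartheta)/\bar\Phi(\lambda-b)=ER(W,x)\ge R(EW,x).
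\]
We have $b\asymp\lambda-b\asymp\sqrt L$, and (i) implies $h/\sqrt L\to0$. Using (i) again,
\[
(1+x/b)^2R(z,x)/R(EW,x)=(1+x/b)^2e^{(z-EW)x}\to1
\]
uniformly in such $x$ and in $z\in[a,a+\Delta]$. Since $r\to r_0<1$, (\ref{cert}) holds for large $p$.

\textbf{Step II: moments.} The logarithmic derivative of $f_1(z)/\phi(z-b)$ is $vz-b$. It is $o(1)$ on the smallest interval containing $\lambda$ and the window, and this interval has length $o(1)$. By Mills' ratio and (\ref{mills}), uniformly in the window,
\begin{equation}\label{ratio}
\frac{\bar\Phi(\lambda-b)f_1(z)}{\phi(z-b)}\sim\frac{f_1(\lambda)}{(1-v)\lambda}\sim\frac{r_0t}2 .
\end{equation}
Equation (\ref{ibp}) at $\vartheta=0$ gives $\int Hf_0=0$. Integrating (\ref{ibp}) against $s\phi_c(\vartheta)$, and using (\ref{basic}) and (\ref{ratio}), we obtain
\begin{align*}
\sum_jE_GH(|Z_j|)=2\int Hf_1
&=2r\int k(z)\frac{\bar\Phi(\lambda-b)f_1(z)}{\phi(z-b)}\,EQ(vz-b+\sqrt v\,\xi)\,dz\\
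&=r_0^2\,t\,\{1-EP(\sqrt v\,\xi/h_0)+o(1)\}.
\end{align*}
Since $b\Delta\gtrsim1$ and $h\Delta\to0$, we have $\|Q(-\partial)k\|_\infty\lesssim\Delta^{-1}(h\Delta)^{-2m}$. By (\ref{ratio}), $|H|\lesssim t\Delta^{-1}(h\Delta)^{-2m}/f_1$ on the window. As $1/f_1\le f/f_1^2$, it follows that
\[
\|H\|_\infty\lesssim t\zeta,\qquad \sum_jE_GH(|Z_j|)^2=2\int H^2f\lesssim t^2\zeta .
\]

\textbf{Step III: concentration.} Put $\zeta'=\max(\zeta,1/t)$, so that $\Lambda\zeta'\to0$. Choose a dyadic $\eta$ with $\eta t\asymp(\Lambda/\zeta')^{1/2}$. Then $\Lambda/\eta=o(t)$ and $\eta t\zeta'\to0$. In particular $1/p\le\eta\to0$ and $\eta\|H\|_\infty\to0$, so the pair belongs to $\mathcal F$. The quadratic term in $V$ has mean $o(t)$.

Under $\Pr_G$ the summands of $V$ are independent. For each fixed $\varepsilon>0$, Bernstein's inequality gives $\Pr_G(|V-E_GV|>\varepsilon t)\le2e^{-K/\zeta}=o(1/L)$ for some constant $K>0$. Together with (iii), this proves the second assertion. The first follows from (\ref{count}), the Chernoff bound and $t/\log L\to\infty$. \hfill$\Box$

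\medskip
On the event of Lemma \ref{lem:pass}, the pair passes for $S=S_t$. If $a=\lambda$, it also passes in the restricted version. The reported length never exceeds the Bonferroni length, which is $O(\sqrt L)$. Therefore
\begin{equation}\label{upper}
E_G\Len\le h\int(1-P)_+\,dx+o(1).
\end{equation}

It remains to choose the candidates, with all parameters rounded to the grid. If $\tau\le a=O(\sqrt L)$ and $\Delta\sim L^{-1/2}$, then $f\asymp f_1\asymp\sqrt L\,N(a)$ on the window, so
\begin{equation}\label{zeta}
\zeta\asymp h^{-4m}L^{2m}/N(a).
\end{equation}
For the restricted version we take $a=\lambda$, so that $N(a)\asymp t$. For the unrestricted version we take $a\ge\tau$ with $N(a)\sim\min(T,tL^{2m+1})$. In both cases $\Delta\sim L^{-1/2}$, and $|a-\lambda|=O(L^{-1/2}\log L)$ by (\ref{mills}). Below, $\kappa$ refers to $t$ in the first case and to $T$ in the second.

\emph{The case $\kappa>2m$, $m\ge1$.} Fix $\varepsilon>0$. There is an enumerated $P$ of degree at most $2m$ with $EP(\xi)<\alpha$ and $\int(1-P)_+\le\ell_m+\varepsilon$. To find it, multiply a minimizer by a constant slightly below one, add a small multiple of $1+x^{2m}$, and perturb the coefficients to rationals. Take $h\to\sqrt v$ and $r_0$ close to one. By (\ref{zeta}), the conditions of Lemma \ref{lem:pass} hold. Thus (\ref{upper}) gives $\limsup E_G\Len\le\sqrt v\,\ell_m$. If $\kappa=\infty$, let $m\to\infty$.

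\emph{The case $0<\kappa<2$.} Take $m=1$, $P(x)=x^2$, $r_0^2>1-\alpha$ and $h\sim L^{(2-\kappa)/4+\varepsilon}$, with $0<\varepsilon<\kappa/4$. Then $\zeta=L^{-4\varepsilon+o(1)}$ and $hL^{-1/2}\log L\to0$. Lemma \ref{lem:pass} applies, and $E_G\Len=O(h)$.

\emph{The case $c\le1$, unrestricted version.} Fix any $m$, and choose $P$, $h$ and $r_0$ as in the first case. For those $p$ with $T\ge L^{2m+1}$, use the window above. For the other $p$, take $\Delta\sim1/\log L$ and place the window just below $\tau$, so that $\tau-O(L^{-2})\le a+\Delta\le\tau$. Condition (i) holds, because then $\lambda-\tau=O(L^{-1/2}\log L)$.

On $[0,\tau]$ we have $f\le2f_0$. Also, $f_0/f_1^2$ is proportional to $\exp\{(1-c)z^2/(2+2c)\}$, which is nondecreasing there. Hence $f/f_1^2\le2/f_1(\tau)\lesssim L^{-1/2}$ on the window, and $\zeta\lesssim(\log L)^{4m+1}L^{-1/2}$. Lemma \ref{lem:pass} applies for every $m$, so $\limsup E_G\Len\le\sqrt v\,\ell_\infty$.

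\subsection*{Proof of Theorems \ref{thm:sel}, \ref{thm:all} and \ref{thm:proc} (ii): lower bounds}

Fix a sequence of honest procedures with $S=S_t$. With $\Pr_G$-probability tending to one, every selected estimate satisfies $|Z_j|>\lambda_2$. The posterior of $\theta_j$ is then within $o(1)$ of $N(vZ_j,v)$ in total variation. This law gives a set of measure $y$ probability at most $F(y)=1-2\bar\Phi(y/(2\sqrt v))$. Since $F$ is concave and $E_G\FCP\le\alpha$, we get $1-\alpha\le F(E_G\Len)+o(1)$. Thus
\[
\liminf E_G\Len\ge\sqrt v\,\ell_\infty .
\]
This settles the case $\kappa=\infty$ and Theorem \ref{thm:all} (ii).

From now on $\kappa<\infty$. In the setting of Theorem \ref{thm:sel}, let $a=\lambda_2$. In the setting of Theorem \ref{thm:all} (i), let $a=\tau$. In both cases put
\[
N=N(a)=L^{\kappa+o(1)},\qquad b=va,\qquad u=(1-v)a\asymp\sqrt L,\qquad A=f_1(a)\asymp uN .
\]
Define the average coverage function
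\[
\pi_p(x)=E_G\,\frac1t\sum_{j\in S_t}1\{\sgn(Z_j)(b+x)\in C_j\}.
\]
It takes values in $[0,1]$, and $\int\pi_p=E_G\Len$. Let $\mathcal D$ be the convex set of bounded, compactly supported, measurable functions $d\ge-\phi_v$.

\begin{lemma}\label{lem:alt}
Fix an integer $k\ge1$ and $\rho<1/2$. Let $d=d_p\in\mathcal D$ be supported in $[-B,B]$, where $1\le B\le L^\rho$, and suppose that $\int x^id(x)\,dx=0$ for $0\le i\le k$. If $N(B/u)^{2k+2}\to0$, then
\[
\int\pi_p(x)\{\phi_v(x)+d(x)\}\,dx\ge1-\alpha-o(1).
\]
\end{lemma}

\noindent\textit{Proof.} \textbf{Step I: an alternative prior.} Define $D(b+x)=A\,d(x)/\phi(u-x)$ and $\bar D=\int D$. For large $p$, the support of $D$ lies in $(0,\infty)$. By (\ref{basic}), $D\ge-s\phi_c$. Since $\|d\|_1\le2$ and $A\le se^{-(1-v)a^2/2}$,
\begin{equation}\label{Dmass}
\|D\|_1\le\frac{2A}{\phi(u+B)}\le s\exp\{-(v(1-v)+o(1))a^2/2\}=o(s/L).
\end{equation}
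Therefore
\[
G'(d\vartheta)=G(d\vartheta)+p^{-1}\{D(\vartheta)+D(-\vartheta)\}\,d\vartheta-2p^{-1}\bar D\,\delta_0(d\vartheta)
\]
is a symmetric probability measure. If the effects are drawn independently from $G'$, the estimates have intensity $f+\widetilde g$, where $\widetilde g(z)=g(z)+g(-z)-2\bar D\phi(z)$ and
\[
g(a+y)=\int\phi(a+y-\vartheta)D(\vartheta)\,d\vartheta=Ae^{-uy-y^2/2}\int e^{xy}d(x)\,dx .
\]

\textbf{Step II: the priors cannot be distinguished.} By the moment conditions, $|\int e^{xy}d(x)\,dx|\le2(B|y|)^{k+1}e^{B|y|}$. Also $f_1(a+y)\ge Ae^{-uy-y^2/2}$. Hence
\begin{equation}\label{chi1}
\int_a^\infty\frac{g^2}{f}\le4A\int_0^\infty(By)^{2k+2}e^{-(u-2B)y}\,dy\lesssim N(B/u)^{2k+2}\to0 .
\end{equation}

First consider the setting of Theorem \ref{thm:sel}. For $z\ge a$,
\[
|\widetilde g(z)-g(z)|\le3\|D\|_1\phi(z)\lesssim p^{-\varepsilon_0}f_0(z)\le p^{-\varepsilon_0}f_1(z).
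\]
With (\ref{chi1}) and symmetry, this gives $J:=\int_{|z|\ge a}\widetilde g^2/f\to0$. The $\chi^2$ divergence between the laws of $Z_j1\{|Z_j|\ge a\}$ under $G'$ and $G$ is at most $2J/p$. Here the atom at zero is handled by Cauchy--Schwarz and $\int_{|z|\ge a}f\le\int_{|z|<a}f$. So the two joint laws of these $p$ censored variables are within $o(1)$ in total variation. With probability tending to one, at least $t$ of them are nonzero, and then they determine $(j,Z_j)_{j\in S_t}$.

Next consider the setting of Theorem \ref{thm:all} (i). Now $a=\tau=(1+c)u$ and $f_0(a+y)=Ae^{-\tau y-y^2/2}$. Since $c>1$,
\[
\int_{-\infty}^a\frac{g^2}{f}\le\int_{-\infty}^a\frac{g^2}{f_0}\le4A\int_0^\infty(By)^{2k+2}e^{-\{(c-1)u-2B\}y}\,dy\lesssim N(B/u)^{2k+2}.
\]
Thus $\int g^2/f\to0$. Moreover, $\bar D^2=(\int g)^2\le p\int g^2/f$ and $\int\phi^2/f\le1/(p-s)$. It follows that $\int\widetilde g^2/f\to0$, so the $\chi^2$ divergence for one coordinate is $o(1/p)$.

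In either setting, the laws under $G$ and $G'$ of the data available to the procedure are within $o(1)$ in total variation.

\textbf{Step III: coverage under $G'$.} Put $y_1=2\log N/u$, so that $By_1\to0$. By (\ref{mills}), the expected number of $j$ with $|Z_j|>a+y_1$ under $G$ is at most $2N(a+y_1)\to0$. Hence all selected $|Z_j|$ lie in $[\lambda_2,a+y_1]$ with probability tending to one. By Step II this also holds under $G'$.

Let $z=a+y$ lie in this range. In the variable $x=\vartheta-b$, the measure $p\,\phi(z-\vartheta)G'(d\vartheta)$ equals
\[
Ae^{-uy-y^2/2}\,e^{xy}\{\phi_v(x)+d(x)\}\,dx
\]
plus a remainder from the atom and from $D(-\vartheta)$. The remainder has total variation $O(p\phi(z))=o(f_1(z))$. We have $Ae^{-uy-y^2/2}\sim f_1(z)$ and $\int|e^{xy}-1|(\phi_v+d)\,dx\to0$, uniformly in this range. Thus, under $G'$, the posterior of $\sgn(Z_j)\theta_j-b$ is within $o(1)$ in total variation of the density $\phi_v+d$, for all selected $j$. Honesty gives $E_{G'}\FCP\le\alpha$, and so
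\[
1-\alpha\le E_{G'}\,\frac1t\sum_{j\in S_t}\int1\{\sgn(Z_j)(b+x)\in C_j\}\{\phi_v(x)+d(x)\}\,dx+o(1).
\]
The variable under the expectation lies in $[0,1]$. It depends only on the available data and the auxiliary randomization. By Step II we may replace $G'$ by $G$. \hfill$\Box$

\medskip
The next lemma is the form of moment duality that we need.

\begin{lemma}\label{lem:dual}
Let $\pi:\mathbb R\to[0,1]$ be measurable. Suppose that $\int\pi(\phi_v+d)\ge1-\alpha$ for every $d\in\mathcal D$ whose moments of orders $0,\ldots,2m+1$ vanish. Then $\int\pi\ge\sqrt v\,\ell_m$.
\end{lemma}

\noindent\textit{Proof.} For $\mathbf y\in\mathbb R^{2m+2}$, let $\Psi(\mathbf y)$ be the infimum of $\int\pi d$ over those $d\in\mathcal D$ with moment vector $\mathbf y$. The function $\Psi$ is convex and at least $-1$. It is finite near $\mathbf 0$, since small moment vectors are realized by small polynomials restricted to $[-1,1]$. Hence $\Psi$ has a subgradient at $\mathbf 0$. This means that some polynomial $q$ of degree at most $2m+1$ satisfies
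\[
\int(\pi-q)\,d\ \ge\ \Psi(\mathbf 0)\ \ge\ 1-\alpha-\int\pi\phi_v\qquad\text{for all }d\in\mathcal D .
\]
Taking $d$ to be large multiples of indicators of bounded sets shows that $q\le\pi$ almost everywhere. Taking $d=-\phi_v1_{[-K,K]}$ and letting $K\to\infty$ shows that $\int q\phi_v\ge1-\alpha$.

The polynomial $P(x)=1-q(\sqrt v\,x)$ is therefore nonnegative, so its degree is at most $2m$, and $EP(\xi)\le\alpha$. Thus $\int\pi\ge\int q_+=\sqrt v\int(1-P)_+\ge\sqrt v\,\ell_m$. \hfill$\Box$

\medskip
Suppose that $\kappa<2m+2$ with $m\ge1$. Pass to a subsequence along which $E_G\Len$ tends to its lower limit and $\pi_p$ converges weak-$*$ in $L^\infty$ to some $\pi$. Then $0\le\pi\le1$ and $\int\pi\le\liminf E_G\Len$. Since $N/u^{4m+4}\to0$, Lemma \ref{lem:alt} applies with $k=2m+1$ to every fixed $d$ as in Lemma \ref{lem:dual}. So $\pi$ satisfies the hypothesis of Lemma \ref{lem:dual}, and $\liminf E_G\Len\ge\sqrt v\,\ell_m$.

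Suppose that $0<\kappa<2$. Fix $0<\rho<(2-\kappa)/4$, and take $B=L^\rho$, $k=1$ and
\[
d=\Big(\frac1{2B}\int_{-B}^B\phi_v(x)\,dx-\phi_v\Big)1_{[-B,B]}.
\]
Then $N(B/u)^4\to0$. Lemma \ref{lem:alt} gives $1-\alpha-o(1)\le E_G\Len/(2B)+2\bar\Phi(B/\sqrt v)$, so $E_G\Len\gtrsim L^\rho$.

These lower bounds match the upper bounds, which completes the three proofs.

\subsection*{Proof of Theorem \ref{thm:reg}}

Put $\omega^2=1+\|\bb\|^2$ and $\boldsymbol\Sigma=\bI_p-\bb\bb^T/\omega^2$. Then $\bY\sim N(\mathbf 0,\omega^2\bI_n)$. Given $\bY$, the rows of $\bX$ are independent with laws $N(Y_i\bb/\omega^2,\boldsymbol\Sigma)$. Write $\|\bY\|=\omega\chi$, where $\chi^2$ is chi-squared with $n$ degrees of freedom.

\textbf{Step I: honesty.} Given $\bY$, the vector $\bZ$ has law $N(\boldsymbol\mu,\boldsymbol\Sigma)$ with $\boldsymbol\mu=\|\bY\|\bb/\omega^2$. The rescaled set covers $\beta_j$ exactly when $C_j$ covers $\theta_j'$, where $\bt'=n\bb/\|\bY\|$. We have
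\[
\|\boldsymbol\mu-\bt'\|=\frac{\|\bb\|}{\omega}\cdot\frac{|\chi^2-n|}{\chi}\le\frac{|\chi^2-n|}{\chi}=:K_n .
\]
The sequence $K_n$ is bounded in probability, and its law does not depend on $\bb$.

Since $\boldsymbol\Sigma\le\bI_p$ and $\det\boldsymbol\Sigma=\omega^{-2}$, the density of $N(\boldsymbol\mu,\boldsymbol\Sigma)$ is at most $\omega$ times that of $N(\boldsymbol\mu,\bI_p)$. The exceptional event of Theorem \ref{thm:proc} (i) for $\bt'$ has probability at most $\delta$ under $N(\bt',\bI_p)$. By Cauchy--Schwarz,
\[
\Pr_{\bb}(\FCP>\alpha\mid\bY)\le\sqrt{1+M^2}\,e^{K_n^2/2}\sqrt\delta .
\]
As $\delta\to0$, we get $\sup_{\|\bb\|\le M}\Pr_{\bb}(\FCP>\alpha)\to0$. This proves asymptotic honesty.

\textbf{Step II: comparison with the normal means model.} Let $\mathsf Q_{\bt}$ be the law under which $\bY\sim N(\mathbf 0,\bI_n)$ and $\bX=\bY\bt^T/\|\bY\|+\mathbf W$, where $\mathbf W$ is an independent standard Gaussian matrix. Under $\mathsf Q_{\bt}$, the vector $\bZ$ follows (\ref{seq}). The remaining data $(\bY,\ \bX-\bY\bZ^T/\|\bY\|)$ are independent of $\bZ$, and their law is free of $\bt$. They can be regarded as auxiliary randomization.

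Let $\bt=\sqrt n\,\bb$ and $\|\bb\|\le1$. The chain rule for the Kullback--Leibler divergence gives
\begin{align*}
2\,\mathrm{KL}(\Pr_{\bb},\mathsf Q_{\bt})
&=n(\omega^2-1-\log\omega^2)+n(\omega^{-2}-1+\log\omega^2)+\|\bb\|^2E(\chi/\omega-\sqrt n)^2\\
&=O(n\|\bb\|^4+\|\bb\|^2).
\end{align*}
Under $G$ we have $E\|\bt\|^2=O(s)=o(\sqrt n)$. By (\ref{Dmass}), the same holds under each $G'$ of Lemma \ref{lem:alt}. Hence $\sqrt n\|\bb\|^2\to0$ in probability under these priors. By Pinsker's inequality, the joint laws of $(\bt,\bX,\bY)$ in the two models are within $o(1)$ in total variation.

\textbf{Step III: the posterior mode.} We show that, under $\Pr_G$,
\begin{equation}\label{mode}
|S_t\setminus\widehat\gamma|=o_{\Pr}(t).
\end{equation}
Put $\boldsymbol\Gamma_\gamma=\bX_\gamma^T\bX_\gamma/n$ and $\widetilde\bZ=\bZ\|\bY\|/\sqrt n$. The log posterior odds of $\gamma$ against the empty model are
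\[
|\gamma|\log\frac w{1-w}-\frac12\log\det(\bI+c\boldsymbol\Gamma_\gamma)+\frac12\widetilde\bZ_\gamma^T(c^{-1}\bI+\boldsymbol\Gamma_\gamma)^{-1}\widetilde\bZ_\gamma .
\]
Since $t\le T\le se^{-(1-v)\tau^2/2}$, we have $tL^2=o(\sqrt n)$. Bernstein's inequality for the entries of $\bX^T\bX/n$ gives $\max_{|\gamma|\le t}\|\boldsymbol\Gamma_\gamma-\bI\|=O_{\Pr}(t\sqrt{L/n})=o_{\Pr}(1/L)$. Also $\max_jZ_j^2=O_{\Pr}(L)$ and $\|\bY\|^2/n=1+O_{\Pr}(n^{-1/2})$ by Step II. The log odds therefore equal
\[
\frac v2\sum_{j\in\gamma}(Z_j^2-\tau^2)+o_{\Pr}(t),
\]
uniformly in $|\gamma|\le t$.

Let $Z_{(i)}$ be the $i$th largest $|Z_j|$. With probability tending to one, $Z_{(t)}>\tau$. Since $|\widehat\gamma\setminus S_t|\le|S_t\setminus\widehat\gamma|$, comparing $\widehat\gamma$ with $S_t$ gives
\[
\sum_{j\in S_t\setminus\widehat\gamma}(Z_j^2-Z_{(t)}^2)=o_{\Pr}(t).
\]
For fixed $r\in(0,1)$, (\ref{mills}), (\ref{count}) and Step II give $Z_{(\lceil rt\rceil)}^2-Z_{(t)}^2\to2(1+c)\log(1/r)>0$ in probability. Thus $|S_t\setminus\widehat\gamma|\le(1-r)t+o_{\Pr}(t)$. Letting $r\uparrow1$ proves (\ref{mode}).

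\textbf{Step IV: lengths.} Take the candidates used in the upper bounds for Theorem \ref{thm:all}. By Step II, the event of Lemma \ref{lem:pass} has probability tending to one in the regression. On it, the count in (\ref{pass}) is at most $|S_t\setminus\widehat\gamma|$. By (\ref{mode}), the pair passes with probability tending to one. Since $\|\bY\|/\sqrt n\to1$ in probability, the procedure attains the stated lengths.

Conversely, suppose an asymptotically honest procedure attains $l_n$. Multiply its sets by $\sqrt n$, and turn it into a procedure for $S_t$ by giving the empty set to each $j\in S_t\setminus\widehat\gamma$. If $\sqrt n\,\Len>l_n$, report only empty sets. Because $|\widehat\gamma|\le t$, the new procedure has length at most $l_n$.

Regard it as a randomized procedure in model (\ref{seq}), through $\mathsf Q_{\bt}$. By Step II and (\ref{mode}), its expected $\FCP$ under $G$ is at most $\alpha+o(1)$. The same is true under each $G'$ used in the lower bounds for Theorem \ref{thm:all}. Indeed, $\|\bb\|\le M$ with probability tending to one under $G'$, and the laws of the data under $G$ and $G'$ are within $o(1)$ by Step II of Lemma \ref{lem:alt}.

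The lower bounds used honesty only through these averages, and they are unaffected by the $o(1)$ term. They therefore apply to $l_n$. This completes the proof.

\begin{thebibliography}{99}

\bibitem{AKP22} Armstrong, T. B., Koles\'ar, M. and Plagborg-M{\o}ller, M. (2022). Robust empirical Bayes confidence intervals. \textit{Econometrica} \textbf{90}, 2567--2602.

\bibitem{BY05} Benjamini, Y. and Yekutieli, D. (2005). False discovery rate-adjusted multiple confidence intervals for selected parameters. \textit{Journal of the American Statistical Association} \textbf{100}, 71--81.

\bibitem{CJJ11} Cai, T. T., Jeng, X. J. and Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. \textit{Journal of the Royal Statistical Society, Series B} \textbf{73}, 629--662.

\bibitem{CL11} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \textit{Annals of Statistics} \textbf{39}, 1012--1041.

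\bibitem{D94} Dawid, A. P. (1994). Selection paradoxes of Bayesian inference. In \textit{Multivariate Analysis and Its Applications}, IMS Lecture Notes \textbf{24}, 211--220.

\bibitem{E11} Efron, B. (2011). Tweedie's formula and selection bias. \textit{Journal of the American Statistical Association} \textbf{106}, 1602--1614.

\bibitem{HZ26} Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

\bibitem{HT25} Hoff, P. and Tokdar, S. (2025). Selective and marginal selective inference for exceptional groups. arXiv:2509.13538.

\bibitem{IW22} Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. \textit{Journal of the American Statistical Association} \textbf{117}, 1149--1166.

\bibitem{KS66} Karlin, S. and Studden, W. J. (1966). \textit{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, New York.

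\bibitem{KS26} Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

\bibitem{LNS99} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \textit{Probability Theory and Related Fields} \textbf{113}, 221--253.

\bibitem{P63} Pratt, J. W. (1963). Shorter confidence intervals for the mean of a normal distribution with known variance. \textit{Annals of Mathematical Statistics} \textbf{34}, 574--586.

\bibitem{QH07} Qiu, J. and Hwang, J. T. G. (2007). Sharp simultaneous confidence intervals for the means of selected populations with application to microarray data analysis. \textit{Biometrics} \textbf{63}, 767--776.

\bibitem{RM23} Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.

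\bibitem{SL13} Shang, Z. and Li, P. (2013). Bayesian ultrahigh-dimensional screening via MCMC. arXiv:1302.1154.

\bibitem{WFB13} Weinstein, A., Fithian, W. and Benjamini, Y. (2013). Selection adjusted confidence intervals with more power to determine the sign. \textit{Journal of the American Statistical Association} \textbf{108}, 165--176.

\bibitem{WPS22} Woody, S., Padilla, O. H. M. and Scott, J. G. (2022). Optimal post-selection inference for sparse signals: a nonparametric empirical Bayes approach. \textit{Biometrika} \textbf{109}, 1--16.

\bibitem{X26} Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.

\bibitem{ZH12} Zhao, Z. and Hwang, J. T. G. (2012). Empirical Bayes false coverage rate controlling confidence intervals. \textit{Journal of the Royal Statistical Society, Series B} \textbf{74}, 871--891.

\bibitem{ZF24} Zrnic, T. and Fithian, W. (2024). A flexible defense against the winner's curse. arXiv:2411.18569.

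\end{thebibliography}
\end{document}
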